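# Complementary Experiments: A trichotomy for learning by intervention on a single system

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who intervenes on a single system may be able to answer either of two questions about its original state, yet be unable to answer both. We determine how far this phenomenon reaches in deterministic recursive causal models with observables, where interventions are not undone and the agent starts with finitely many possibilities. Take any class of such models that is closed under placing systems side by side and under announcements, and that allows one undetectable fact. There are only three cases: experiments teach nothing; every model has a best plan, which learns all that any plan can; or every monotone pattern of attainable and unattainable learning goals occurs. Each case has one logic, which we axiomatize. For known Boolean laws, the cases correspond to unary laws, the other affine laws, and all the rest. For composition-closed sets of laws containing the constants and a Mal'cev operation such as $x-y+z$, best plans always exist exactly when the laws are affine with nested kernels. For every finite set of laws over a finite range, deciding attainability is PSPACE-complete in the third case and lies in $\Pi_2^p$ otherwise.

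## 1 Introduction

Structural causal models represent an experiment as an intervention (Halpern 2000; Pearl 2009). Barbero, Schulz, Velázquez-Quesada and Xie (2021) add an agent who sees certain variables, the *observables*, after each intervention. Their aim is to understand what the experimental method can and cannot achieve. Their logic describes what a given intervention teaches. It leaves open which principles govern the things an agent can learn by *some* course of experimentation.

One principle is usually taken for granted: whoever can answer each of two questions can answer both. It underlies topological accounts of verifiability (Vickers 1989). It also holds whenever each experiment starts from a fresh system, as in much work on causal discovery and circuit learning (Hyttinen et al. 2013; Angluin et al. 2009). In the semantics of Barbero et al., however, each intervention acts on what the previous one left behind.

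**Example 1.1.** Mara's flashlight shines only if both of its batteries are charged, and at present it is dark. She cannot inspect the batteries, but she can charge or drain either. To find out whether the first was empty, she charges the second and looks at the light. She can test the second in the same way. But if both were empty, each test erases what the other would have revealed.

Moore (1956) found this kind of *complementarity* in finite automata. One might expect it to come in degrees, with different mechanisms permitting different patterns of conflict. Our main result, Theorem 4.3, shows that there are no degrees. Given suitable prior knowledge, copies of **any** complementary model realize **every** finite monotone pattern of attainable and unattainable goals. Mara's flashlight is enough.

Consequently, classes of models with the closure properties named in the abstract have exactly three logics of attainability (Theorem 5.2). We then ask which causal laws fall on which side. We answer this for all sets of Boolean laws (Theorem 6.2), and for all composition-closed sets with constants and a Mal'cev operation (Theorem 6.3). In both settings, the principle that answers can be combined forces the laws to be affine. Finally, for finitely many laws over a finite range, a single complementary model makes attainability PSPACE-complete (Theorem 6.5).

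The closest earlier results come from outside causal reasoning. Svozil (1993) studies the complementarity structures of automata. Kunjwal et al. (2014) realize every pattern of joint measurability by quantum measurements designed for that pattern. Here the device is arbitrary and fixed in advance. Our proof turns it into a *one-time memory* in the sense of Goldwasser et al. (2008). The idea that one nontrivial primitive can be complete comes from cryptography, where it concerns interactive protocols (Kilian 1991; Maji et al. 2010). So does the use of linear hashing to strengthen a weak primitive (Brassard et al. 2003).

Section 2 recalls the semantics, and Section 3 introduces plans. Section 4 states the trichotomy, Section 5 gives the logics, and Section 6 classifies laws. Section 7 concludes. The proofs of the main results are in the Appendix.

## 2 Causal models with observables

We follow Barbero et al., except that ranges may be infinite and the agent may be uncertain about the laws.

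**The structure.** A *signature* consists of disjoint finite sets of *exogenous* and *endogenous* variables, a non-empty range for each variable, and a set $\mathcal O$ of variables called *observables*.

**Definition 2.1 (World).** A *world* is a pair $\langle\mathcal F,\mathcal A\rangle$. Here $\mathcal F$ gives each endogenous variable a *law*, which computes its value from those of other variables without circular dependence, and $\mathcal A$ is a valuation satisfying these laws.

**Definition 2.2 (Model).** A *model* is a signature together with a finite non-empty set $\mathcal T$ of worlds that agree on the values of $\mathcal O$. Its laws are *known* if all these worlds have the same $\mathcal F$.

The set $\mathcal T$ contains the worlds that the agent initially considers possible. With known laws and finite ranges, these are exactly the epistemic causal models with observables of Barbero et al.

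**Interventions.** An *assignment* gives values to some variables, exogenous or endogenous. Intervening with it overwrites its exogenous variables and replaces the laws of its endogenous variables by constants. The other exogenous values stay fixed, and the endogenous values are recomputed. The agent then sees the values of $\mathcal O$.

Successive interventions affect a world as their *accumulated assignment* does. This assignment gives each variable touched so far the last value assigned to it (Briggs 2012). Thus the agent may set a variable again, but she cannot ask for its original law or value to be restored.

## 3 Limitations of single interventions

Successive interventions do not affect *knowledge* as their accumulated assignment does. In the example of Barbero et al., a light is on when a button $P$ is pushed and a battery $B$ is full. The button and the light are observable. The battery is empty, but the agent does not know this. Then $[P{=}1][P{=}0]K(B{=}0)$ is true, while $[P{=}0]K(B{=}0)$ is false.

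So their axiom $\mathbf A_{[][]}$, which merges two interventions, is unsound with observables when applied to formulas containing $K$. Theorem 5.6 of their 2021 version therefore needs correction. We use only their semantics, and we take whole courses of experimentation as basic.

**Definition 3.1 (Plan, cell).** A *plan* is a decision tree of finite depth. At each step it stops or performs an intervention, depending on the observations so far. Its *record* in a world is the sequence of observations it produces there. A *cell* is a maximal set of worlds of $\mathcal T$ with the same record.

After a plan has been run, the agent's epistemic state is the image of the actual cell under the accumulated assignment. We keep the cell itself, which expresses what she has learned about the system as she found it. Knowledge of the final state alone would be trivial to obtain, since she could set every variable.

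**Definition 3.2 (Goal).** A *goal* is a non-empty family of subsets of $\mathcal T$. A plan *attains* it if each cell is included in a member of the family.

For instance, the goal $\{A,\mathcal T\setminus A\}$ is to learn whether $A$ was the case.

**Definition 3.3 (Silent, cumulative, complementary).** A plan *separates* two worlds if it has different records in them. Two worlds are *separable* if some plan, or equivalently some single intervention, separates them. A *best plan* separates all separable pairs. A model is *silent* if it has no separable pair. It is *cumulative* if it has a best plan, and *complementary* if it has none.

The cells of a best plan refine those of every other plan, so it attains every attainable goal.

**Example 3.4.** Mara's model has the law $L=B_1\wedge B_2$, the observable $L$, and the worlds $(B_1,B_2)=(0,0),(1,0),(0,1)$. They are pairwise separable. Until a plan touches a battery, all three have the same record. If the first such step touches $B_1$, then $(0,0)$ and $(1,0)$ are never separated. The case of $B_2$ is symmetric. So the model is complementary.

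**Example 3.5.** Let $X,Y$ be observable Boolean endogenous variables, both with value $0$. The agent considers three hypotheses: both are constant, $Y$ copies a constant $X$, or $X$ copies a constant $Y$. These are pairwise separable. But if her first non-empty intervention touches $X$, she loses the difference between the first and the third, and symmetrically for $Y$. So the simplest problem of causal discovery is complementary too.

## 4 The trichotomy

**Definition 4.1 (Closed class).** A class of models is *closed* if

1. it is closed under *juxtaposition*, which places models side by side on disjoint copies of their variables and takes the product of their sets of worlds;
2. it is closed under *restriction* to a non-empty set of worlds, the effect of an announcement;
3. it contains a silent model with two worlds.

For the last condition, an unobserved exogenous bit with no effects suffices.

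To compare models with different signatures, we label their worlds by elements of a finite non-empty set $W$. A *cover* of $W$ is a family of subsets with union $W$. For a cover $\mathcal C$, let ${\uparrow}\mathcal C$ be the set of covers $\mathcal D$ such that each member of $\mathcal C$ is included in a member of $\mathcal D$.

**Definition 4.2 (Profile).** Given a model and a surjection $\lambda:\mathcal T\to W$, their *profile* is the set of covers $\mathcal D$ of $W$ for which the goal $\{\lambda^{-1}(D):D\in\mathcal D\}$ is attainable. A non-empty set of covers is *monotone* if it includes ${\uparrow}\mathcal C$ whenever it contains $\mathcal C$.

Every profile is monotone, because weakening an attainable goal leaves it attainable.

**Theorem 4.3 (Trichotomy).** For every closed class, exactly one of the following holds, with $W$ ranging over all finite non-empty sets.

1. All its models are silent, and its only profile over $W$ is ${\uparrow}\{W\}$.
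2. All its models are cumulative but not all are silent, and its profiles over $W$ are exactly the sets ${\uparrow}\mathcal C$.
3. It contains a complementary model, and its profiles over $W$ are all the monotone sets of covers.

*Proof.* See Appendix A.2. ∎

We call the class *silent*, *cumulative* or *universal*, respectively.

**Corollary 4.4.** Let $\Sigma$ be a non-empty family of subsets of $\{1,\dots,r\}$ that is closed under subsets. Every universal class has a model with $r$ yes/no questions such that those indexed by $I$ can be answered together exactly when $I\in\Sigma$.

*Proof.* Let $\mathcal P_I$ partition $W=\{0,1\}^r$ by the coordinates in $I$. Realize the monotone set $\bigcup_{I\in\Sigma}{\uparrow}\mathcal P_I$. ∎

**Boxes.** The main step is to turn an arbitrary conflict between experiments into a clean choice.

**Definition 4.5 (Box game).** There are $n$ boxes. Each has two sides, and each side holds an element of the prime field $\mathbb F_p$. The agent knows that the contents lie in a non-empty set $Q\subseteq(\mathbb F_p^2)^n$. She may open boxes adaptively, seeing one side of her choice and losing the other. Goals and attainability are defined as before.

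**Lemma 4.6 (Box lemma).** Let $\mathcal E$ be a complementary model and $p$ a sufficiently large prime. There are a juxtaposition $\mathcal B$ of copies of a restriction of $\mathcal E$, and a map $H$ from its worlds onto $\mathbb F_p^2$, with the following property. Extend $H$ componentwise to the $n$-fold juxtaposition $\mathcal B^n$. For all $n$ and $Q$, a goal is attainable in the box game on $Q$ if and only if its inverse image under $H$ is attainable in the restriction of $\mathcal B^n$ to $H^{-1}(Q)$.

*Proof.* See Appendix A.1. ∎

The agent may intervene on every variable of $\mathcal B^n$ and interleave her work on different copies as she likes. The simulation also has a form that does not depend on demanding certainty.

**Proposition 4.7 (Probabilistic form).** For all $n$ and $\varepsilon>0$, a larger juxtaposition $\mathcal B$ and a map $H$ can be chosen as follows. Either coordinate of $H$ can still be read with certainty. For every plan on $\mathcal B^n$ there is a randomized strategy in the box game on $(\mathbb F_p^2)^n$, ending with an output, such that
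$$(H(\text{world}),\ \text{record})\qquad\text{and}\qquad(\text{contents},\ \text{output})$$
are within total variation distance $\varepsilon$ when the world and the contents are uniformly distributed.

*Proof.* See Appendix A.3. ∎

## 5 The three logics

**The language.** General principles should not depend on a signature, so we use letters $q$ for arbitrary facts about the system.

**Definition 5.1.** Formulas are given by
$$\varphi::=q\mid\neg\varphi\mid\varphi\wedge\varphi\mid K\varphi\mid \mathsf{Ex}(\varphi_1,\dots,\varphi_m)\qquad(m\ge1).$$
They are evaluated at the worlds of a model, with letters interpreted by sets of worlds. The formula $K\varphi$ holds if $\varphi$ holds throughout $\mathcal T$. The formula $\mathsf{Ex}(\vec\varphi)$ holds if the truth sets of the $\varphi_i$ form an attainable goal.

Thus $\mathsf{Ex}(\vec\varphi)$ says that the agent can make sure of learning, for some $i$, that $\varphi_i$ was true. A formula is *valid* in a class if it holds at all worlds of its models under all interpretations.

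**Axiom system.** The system $\mathsf L$ consists of propositional logic, S5 for $K$, and E1–E4 below. The axiom CU says that attainable goals can be combined. The axiom NL is the counterpart of the "no learning" principle of Barbero et al.

| Name | Axiom |
|---|---|
| E1 | $\mathsf{Ex}(\top)$ |
| E2 | $\mathsf{Ex}(\vec\varphi)\to\bigvee_i\varphi_i$ |
| E3 | $\mathsf{Ex}(\vec\varphi)\to K\,\mathsf{Ex}(\vec\varphi)$ |
| E4 | $\bigwedge_i\bigvee_jK(\varphi_i\to\psi_j)\to(\mathsf{Ex}(\vec\varphi)\to\mathsf{Ex}(\vec\psi))$ |
| CU | $\mathsf{Ex}(\vec\varphi)\wedge\mathsf{Ex}(\vec\psi)\to\mathsf{Ex}((\varphi_i\wedge\psi_j)_{i,j})$ |
| NL | $\mathsf{Ex}(\vec\varphi)\to\bigvee_iK\varphi_i$ |

**Theorem 5.2 (Axiom systems).** The formulas valid in a closed class are exactly the theorems of $\mathsf L+\mathrm{NL}$ if the class is silent, of $\mathsf L+\mathrm{CU}$ if it is cumulative, and of $\mathsf L$ if it is universal.

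*Proof.* See Appendix A.4. ∎

So once CU fails in a closed class, no weaker substitute in this language survives beyond what $\mathsf L$ already proves. For example, three questions that can be answered in pairs need not be answerable together.

## 6 Which laws admit a best plan?

**Definition 6.1 ($\Gamma$-model).** Let $\Gamma$ be a set of finitary operations on a set $G$ with at least two elements. A *$\Gamma$-model* is a model with known laws in which every range is $G$ and every law applies an operation of $\Gamma$ to distinct variables. The graph with an edge to each variable from each of its arguments must be acyclic.

The observables and the set $\mathcal T$ are arbitrary. The $\Gamma$-models form a closed class, and we call $\Gamma$ silent, cumulative or universal accordingly.

**Theorem 6.2 (Boolean laws).** Let $G=\{0,1\}$. If every operation of $\Gamma$ depends on at most one argument, then $\Gamma$ is silent. If all are affine over $\mathbb F_2$ and one depends on at least two arguments, then $\Gamma$ is cumulative. If one is not affine, then $\Gamma$ is universal.

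For larger ranges, we consider sets of laws that can compare values. A *Mal'cev operation* is a ternary operation $m$ with $m(x,y,y)=x=m(y,y,x)$. Examples are $x-y+z$ in any group, and "if $x=y$ then $z$, else $x$" on any set.

**Theorem 6.3 (Laws with a Mal'cev operation).** Let $\Gamma$ be closed under composition and contain the projections, the constants and a Mal'cev operation $m$. Fix $0\in G$ and put $x+y=m(x,0,y)$. Then $\Gamma$ is cumulative if both of the following hold, and universal otherwise.

1. $(G,+)$ is an abelian group, and $\Gamma$ consists of the operations $c+r_1x_1+\dots+r_kx_k$, with the $r_i$ taken from a ring $R$ of endomorphisms of $G$.
2. The kernels of the elements of $R$ are linearly ordered by inclusion.

In the cumulative case there is a non-adaptive best plan, independent of $\mathcal T$, which sets variables to $0$ one at a time and touches each at most once.

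*Proof of Theorems 6.2 and 6.3.* See Appendix A.5. ∎

Thus affine laws for real-valued variables always admit a best plan. Adding any continuous non-affine operation and closing under composition gives a universal set. Affine laws are already universal if the variables range over $\mathbb R^2$ and all matrices are allowed. Affine laws modulo $N\ge2$ are cumulative exactly when $N$ is a prime power.

Closure under composition matters, because a composite law hides intermediate variables on which the agent could have intervened. Without it there are further positive cases, such as strictly monotone real laws.

**Proposition 6.4.** If every operation of $\Gamma$ is injective in each argument when the others are fixed, then every $\Gamma$-model has a best plan.

*Proof.* See Appendix A.5. ∎

**Complexity.** Let $G$ and $\Gamma$ be finite. An instance of $\mathrm{ATTAIN}(\Gamma)$ gives a signature, laws from $\Gamma$, a valuation $\mathcal A$ satisfying them, and Boolean combinations $\varphi_1,\dots,\varphi_m$ of atoms $X{=}x$. Let $\mathcal T$ contain all valuations that satisfy the laws and agree with $\mathcal A$ on $\mathcal O$. The question is whether $\mathsf{Ex}(\vec\varphi)$ holds.

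**Theorem 6.5 (Complexity).** For finite $G$ and $\Gamma$, the problem $\mathrm{ATTAIN}(\Gamma)$ is PSPACE-complete if $\Gamma$ is universal, even for $m=2$. Otherwise it lies in $\Pi_2^p$.

*Proof.* See Appendix A.6. ∎

## 7 Conclusions

For closed classes of deterministic causal models, the laws of attainability depend on just two questions: whether experiments teach anything, and whether they ever conflict. A single conflict leaves only the minimal logic $\mathsf L$. Among Boolean mechanisms, only the affine ones avoid it.

Other limits on experimental knowledge have been derived from restrictions on the experimenter. Raghavan and Bareinboim (2025) let each mechanism act at most once on a unit, and Gonda et al. (2026) make the observer a physical system. Our agent may set any variables as often as she likes and remembers everything. Her difficulty is only that interventions overwrite.

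Several questions remain. Theorem 4.3 applies to every set of laws, but our explicit criteria do not. We do not know whether it is decidable if a finite $\Gamma$ over three or more values is universal. Our realization of profiles uses prior knowledge that correlates the copies, and we have not determined which profiles occur without it. Finally, our goals concern one agent's knowledge of the original state. Goals that require another agent to stay ignorant may distinguish classes that are equivalent here.

## A Appendix

### A.1 Proof of Lemma 4.6

**A minimal conflict.** Say that a plan *identifies* a set of worlds if it separates all of them. Choose one world from each class of inseparable worlds of $\mathcal E$. No plan identifies the resulting set, since such a plan would be best. Let $T_0$ be a minimal subset that no plan identifies. Its worlds are pairwise separable, so $k=|T_0|\ge3$.

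For $w\in T_0$, a plan identifying $T_0\setminus\{w\}$ has exactly one non-singleton cell in $T_0$, a pair containing $w$. Apply this to any world, and then to a world outside the pair obtained. This gives plans $\sigma_0,\sigma_1$ whose only non-singleton cells are *distinct* pairs $e_0,e_1$.

**The construction.** Let $\ell=\binom k2$, and let $p>\ell$ be prime. For $c=0,1$, choose $\gamma_c:T_0\to\mathbb F_p$ that agrees on the two worlds of $e_c$ and on no other pair.

The model $\mathcal B$, called a *block*, consists of $\ell$ rows of $\ell p$ copies of the restriction of $\mathcal E$ to $T_0$. Let $t(i)\in\{1,\dots,\ell\}$ be the row of copy $i$. Define $H=(H_0,H_1)$ by
$$H_0(u)=\sum_i\gamma_0(u_i),\qquad H_1(u)=\sum_i t(i)\,\gamma_1(u_i).$$

*Claim.* Let $A_i\subseteq T_0$ have at least two elements for every copy $i$ of a block. Suppose each of $e_0,e_1$ occurs at most $p$ times among the $A_i$. Then $H(\prod_iA_i)=\mathbb F_p^2$.

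In each row, at least $(\ell-2)p$ sets differ from $e_0$ and $e_1$. Each contains one of the $\ell-2$ other pairs. So in each row some such pair is contained in $p$ sets, and two rows $t\ne t'$ yield the same pair $\{v,v'\}$. Put $\delta_c=\gamma_c(v')-\gamma_c(v)\ne0$. Start with $v$ in these $2p$ copies, and switch $s$ of them in row $t$ and $s'$ of them in row $t'$ to $v'$. Then $H$ changes by
$$s(\delta_0,t\delta_1)+s'(\delta_0,t'\delta_1).$$
The two vectors are linearly independent, which proves the claim. Taking all $A_i=T_0$ shows that $H$ is onto.

We may assume $Q=(\mathbb F_p^2)^n$. Indeed, in both games, restricting to $Q$ has the same effect as adding its complement to every member of the goal.

**From boxes to plans.** Running $\sigma_c$ on every copy of a block reveals every $\gamma_c(u_i)$, and hence $H_c$. So any strategy in the box game can be carried out by a plan.

**From plans to boxes.** Suppose a goal is unattainable in the box game. Call a position of that game *hard* if the goal cannot be attained from it. In a hard position, every opening has an answer that leads to a hard position.

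A position of a single copy consists of its accumulated assignment and the set $A\subseteq T_0$ of worlds consistent with its observations. Call it *safe* if no continuation identifies $A$. The initial position is safe. In a safe position:

- $|A|\ge2$;
- every intervention has an outcome that leads to a safe position;
- if $|A|=2$, no continuation separates the two worlds.

Fix a plan on $\mathcal B^n$. The copies are causally independent, so we may answer a simultaneous intervention one copy at a time. Write $A_i$ for the current set of copy $i$. We maintain a hard position of the box game, with one box for each block.

While the box of a block is unopened, answer in that block with outcomes that keep all its copies safe. As soon as $p$ of its copies have $A_i=e_c$ for the same $c$, open the box on side $c$. Take an answer $a$ that keeps the position hard. The claim applies at this moment, so some $u\in\prod_iA_i$ has $H_c(u)=a$. From then on, answer in this block according to $u$.

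When the plan stops, these answers determine a cell, which is the product of all the sets $A_i$. For an unopened block, the claim gives $H(\prod_iA_i)=\mathbb F_p^2$.

For an opened block, the product contains $u$ and every world obtained from $u$ by switching within $e_c$ in any of the $p$ distinguished copies. Each switch preserves $H_c$ and adds a non-zero element to $H_{1-c}$. The subset sums of $p$ non-zero elements exhaust $\mathbb F_p$, because no non-empty proper subset is invariant under a non-zero shift. So the image of this block contains all contents with $a$ on side $c$.

The image of the cell therefore contains all contents compatible with a hard position. It lies in no member of the goal, and the plan fails. ∎

### A.2 Proof of Theorem 4.3

By juxtaposition and restriction, a closed class contains a silent model whose worlds can be identified with $W$. Call it the *blank* model. Case 1 follows, since a plan in a silent model has just one cell.

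**Case 2.** The profile of a cumulative model is ${\uparrow}\mathcal C$, where $\mathcal C$ consists of the images of the cells of a best plan.

Conversely, let $\mathcal C$ be a cover. Restrict a non-silent model to two separable worlds $v,v'$. Juxtapose the blank model with one copy of this restriction for each $C\in\mathcal C$. Keep the worlds in which exactly one copy $C$ is at $v'$ and the blank component $w$ belongs to $C$. Label each by $w$. One plan reveals $C$, and worlds with the same $C$ are inseparable. So the profile is ${\uparrow}\mathcal C$.

**Case 3.** Write the given monotone set as ${\uparrow}\mathcal C_1\cup\dots\cup{\uparrow}\mathcal C_r$ with $r\ge2$, repeating a cover if necessary. Take a large prime $p$ and surjections $\kappa_i:\mathbb F_p\to\mathcal C_i$.

Use $n=\binom r2$ boxes, one for each pair $\{i,j\}$, with one side belonging to $i$ and the other to $j$. For contents $x$, let $h_i(x)$ be the sum of the sides belonging to $i$, and put
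$$W(x)=\bigcap_i\kappa_i(h_i(x)).$$
Juxtapose $\mathcal B^n$ with the blank model. Keep the worlds $(u,w)$ with $w\in W(H(u))$, and label each by $w$. The labelling is onto, since the $h_i$ can be chosen independently and each $\mathcal C_i$ covers $W$.

No record depends on the blank component. So, by Lemma 4.6, a cover $\mathcal D$ is in the profile exactly when the goal
$$\big\{\{x:W(x)\subseteq D\}:D\in\mathcal D\big\}$$
is attainable in the box game on $(\mathbb F_p^2)^n$. If $\mathcal D\in{\uparrow}\mathcal C_i$, the agent attains it by opening all sides belonging to $i$.

Otherwise, choose for each $i$ a set $C_i\in\mathcal C_i$ included in no member of $\mathcal D$. Answer her openings arbitrarily, except that when she opens the last side belonging to some $i$, having seen all the others, arrange that $\kappa_i(h_i)=C_i$. Any two indices share a box, so this happens for at most one $i$. If it never happens, take $i=1$.

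For every $w\in C_i$, the unseen sides can now be filled in so that $w\in W(x)$. Hence no $D\in\mathcal D$ includes $W(x)$ for all compatible $x$, and her strategy fails. ∎

### A.3 Proof of Proposition 4.7

Use the construction of A.1 with rows of length $M$. Fix $0<\eta<\min\{1/p,\ \varepsilon/(2n+1)\}$. We choose a large threshold $L$ first, and then $M$. Again treat interventions one copy at a time. Given the observations so far, the world is uniform on $\prod_iA_i$.

For each safe position and intervention, designate one outcome leading to a safe position. A copy is *on track* while all its outcomes are the designated ones. Put $Z_i=1/|A_i|$ if copy $i$ is on track, and $Z_i=0$ otherwise. A designated outcome $A_i'$ has probability $|A_i'|/|A_i|$, so $Z_i$ is a martingale.

Only one copy changes at a time. Hence the product of the $1-Z_i$ over a row is also a martingale, with initial value $(1-1/k)^M$. It is at least $2^{-\ell L}$ if fewer than $\ell L$ copies of the row end on track. By Markov's inequality, for large $M$ every row of every block keeps $\ell L$ copies on track throughout, except with probability $\eta$. Call the process *good* as long as this holds.

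Declare a block *opened* on side $c$ when, for the first time, $L$ of its on-track copies have $A_i=e_c$ for the same $c$. Suppose the process is good. Up to and including that moment, the counting in the claim gives two rows with $L$ sets each containing the same pair other than $e_0,e_1$.

Every nontrivial character of $\mathbb F_p^2$ distinguishes the contributions of this pair to $H$ in one of the two rows. Its conditional expectation at $H$ therefore has modulus at most $\theta^L$, where $\theta<1$ depends only on $k$ and $p$. By Fourier inversion, for large $L$ the block's value of $H$ is conditionally within $\eta$ of uniform.

After the opening, the $L$ distinguished copies remain independent and uniform on $e_c$, even given $H_c$. The same estimate shows that $H_{1-c}$ is conditionally within $\eta$ of uniform.

Now generate $(H,\text{record})$ in stages. Draw each observation from its conditional distribution. When a block is opened, draw its $H_c$ and condition on that from then on. At the end, draw the remaining coordinates of $H$ block by block. The blocks stay conditionally independent.

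There are at most $2n$ draws concerning $H$, and each is within $\eta$ of uniform while the process is good. Replace them by the contents of uniformly filled boxes, and stop if the process ceases to be good. This is a strategy in the box game whose output is a record. The joint distribution changes by at most $(2n+1)\eta<\varepsilon$. ∎

### A.4 Proof of Theorem 5.2

**Soundness.** E1–E4 follow directly from Definition 3.2. A best plan attains any two attainable goals at once, which gives CU. In a silent model the only cell is $\mathcal T$, which gives NL.

**Completeness.** Let $\chi$ be consistent in the relevant system. Extend it to a maximal consistent set $\Delta$ of formulas in its finitely many letters. Identify truth assignments to these letters with conjunctions of literals. Put $W=\{w:\neg K\neg w\in\Delta\}$. Then $K\bigvee W\in\Delta$, and the assignment $w^*\in\Delta$ belongs to $W$.

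Let $\mathfrak P$ be the set of covers $\{C_1,\dots,C_m\}$ of $W$ with $\mathsf{Ex}(\bigvee C_1,\dots,\bigvee C_m)\in\Delta$. By E1 and E4, it is well defined and monotone. With CU it is closed under common refinement, so by finiteness it has the form ${\uparrow}\mathcal C$. With NL it is ${\uparrow}\{W\}$. Theorem 4.3 thus gives a model in the class and a labelling $\lambda$ with profile $\mathfrak P$. Interpret the letters at a world according to its label.

We show by induction that each $\varphi$ has a set $W_\varphi\subseteq W$ such that its truth set is $\lambda^{-1}(W_\varphi)$ and $K(\varphi\leftrightarrow\bigvee W_\varphi)\in\Delta$. Letters and Boolean connectives are immediate.

We have $K\psi\in\Delta$ exactly when $W_\psi=W$. By E2–E4, we have $\mathsf{Ex}(\vec\psi)\in\Delta$ exactly when the $W_{\psi_i}$ form a cover in $\mathfrak P$. So a formula $\varphi$ of either form is in $\Delta$ exactly when it is true in the model. By S5 and E3, $\Delta$ contains $K\varphi$ or $K\neg\varphi$ accordingly, and we take $W_\varphi=W$ or $\emptyset$.

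Finally $w^*\in W_\chi$, so $\chi$ is true at every world labelled $w^*$. ∎

### A.5 Proofs of Theorems 6.2 and 6.3 and Proposition 6.4

**Lemma A.1.** Let $R$ be a ring of endomorphisms of an abelian group $G$, containing the identity, whose kernels are linearly ordered. Every model with known acyclic laws $c+\sum_i r_ix_i$, where $r_i\in R$, has a best plan of the form stated in Theorem 6.3.

*Proof.* Call a variable *free* if it has not been intervened on. A *route* is a directed path of free variables, possibly of length zero, that ends at an observable. Its *weight* is the composite of the coefficients along it.

For free $X$, let $N_X$ be the smallest kernel of the weight of a route from $X$, or $G$ if there is no route. For $Y\in\mathcal O$, let $\tau_{XY}$ be the sum of the weights of the routes from $X$ to $Y$. Then $N_X\subseteq\bigcap_Y\ker\tau_{XY}$. Call $X$ *clear* if equality holds.

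If two worlds differ by $\delta_U$ at each exogenous $U$, their current values of $Y$ differ by
$$\sum_{U\text{ free and exogenous}}\tau_{UY}(\delta_U).\tag{1}$$
Let $N_U^0$ be the initial value of $N_U$. By (1), the worlds are inseparable if $\delta_U\in N_U^0$ for all $U$.

We maintain the invariant that $N_U=N_U^0$ for every free exogenous $U$. While some exogenous variable is free, do one of the following.

- (a) Set a clear free exogenous variable to $0$.
- (b) Set a free endogenous variable to $0$, provided this preserves the invariant.

Step (a) on $U$ changes no route from another variable. If two worlds give equal observations both before and after it, then (1) yields $\tau_{UY}(\delta_U)=0$ for all $Y$, and so $\delta_U\in N_U^0$. Thus the plan is best if it runs to completion. It remains to show that some step is always available.

Suppose none is. Then every free exogenous $U$ has $N_U\ne G$, as otherwise it would be clear. In particular there is a free observable, and free observables are clear. Fix a topological order, and let $X$ be the earliest clear free variable. It is endogenous.

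Call a route from $U$ *optimal* if its weight has kernel $N_U$. Since (b) is unavailable, there is a free exogenous $U$ all of whose optimal routes contain $X$. Choose such a route on which the predecessor $Z$ of $X$ is as late as possible. Let $q$ be the weight of its part from $U$ to $Z$, and let $r$ be the coefficient of the edge $Z\to X$.

Among routes from $Z$ that start with this edge, the smallest kernel is $N=r^{-1}(N_X)$. Optimality gives $q^{-1}(N)=N_U$, so $N\ne G$.

Any other route from $Z$, appended to the part from $U$ to $Z$, gives a route that is not optimal. Indeed, it avoids $X$ or enters $X$ from a variable later than $Z$. The kernel of this other route is therefore not included in $N$, so it strictly includes $N$. Hence $N_Z=N$.

Since $X$ is clear and kernels are nested, some $Y$ has $\ker\tau_{XY}=N_X$. Write $\tau_{ZY}=\tau_{XY}r+b$, where $b$ sums the weights of the other routes from $Z$ to $Y$. Then $\ker b\supsetneq N$, and
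$$\ker\tau_{ZY}\cap\ker b=\ker(\tau_{XY}r)\cap\ker b=N.$$
The two kernels on the left are comparable, so $\ker\tau_{ZY}=N$. Thus $Z$ is clear and earlier than $X$, a contradiction. ∎

**Proof of Theorem 6.2.** Suppose each law depends on at most one argument. Then each observable is determined along a single chain. An intervention either misses the chain and leaves the known value unchanged, or meets it and determines the value. So $\Gamma$ is silent.

If all laws are affine, Lemma A.1 applies with $R=\mathbb F_2$. If one depends on two arguments, observe its value on exogenous inputs. Flipping both arguments preserves this value, and setting one of them separates the two worlds. So $\Gamma$ is not silent.

Now let $f\in\Gamma$ be non-affine. Let $J$ be the set of arguments whose flipping always flips $f$. Write $f=\sum_{j\in J}x_j+g$, where $g$ is independent of those arguments. The set $I$ of arguments on which $g$ depends is non-empty.

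We claim that for some $b\in\{0,1\}$ and every $i\in I$, two points of $g^{-1}(b)$ differ exactly at $i$. Otherwise flipping some $i_0\in I$ maps $g^{-1}(0)$ into $g^{-1}(1)$, and flipping some $i_1\in I$ maps $g^{-1}(1)$ into $g^{-1}(0)$. The two sets then have equal size, so flipping $i_0$ exchanges them. This contradicts $i_0\notin J$.

Take the model with one observable $Y=f(\vec U)$, whose worlds have $g=b$ and value $0$ at all arguments outside $I$. All worlds have the same record until a plan first touches some $U_i$ with $i\in I$. After that, a pair differing only at $i$ is never separated. Such a pair is separable, since $f$ depends on $i$. So the model is complementary, and Theorem 4.3 applies. ∎

**Proof of Theorem 6.3.** The set $\Gamma$ is not silent. Indeed, for $Y=m(U_1,U_2,0)$ and $a\ne0$, the worlds $(0,0)$ and $(a,a)$ agree on $Y$ and are separated by $U_2=0$. If conditions 1 and 2 hold, Lemma A.1 gives the required plan. By Theorem 4.3, it remains to derive both conditions from the assumption that all $\Gamma$-models are cumulative.

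*Condition 1.* The argument of Example 3.4 shows that every binary $g\in\Gamma$ satisfies
$$g(a,b)=g(a',b)=g(a,b')\ \Longrightarrow\ g(a',b')=g(a,b).\tag{2}$$
What follows is a form of the classical argument that abelian Mal'cev algebras are affine (Gumm 1979; Herrmann 1979).

First, $m(c,d,0)=0$ implies $c=d$. To see this, put $g(z,x)=m(m(x,d,z),z,d)$. Then $g(0,d)=g(d,d)=g(0,c)=d$ and $g(d,c)=c$, so (2) applies.

Next, suppose $f,f'\in\Gamma$ agree on all tuples with at most one non-zero entry. Then $m(f,f',0)$ vanishes on those tuples. It vanishes everywhere, by induction on the number of non-zero entries, applying (2) to two of them with the others fixed. Hence $f=f'$.

Put $-y=m(0,y,0)$. Comparing both sides on such tuples shows that $+$ is commutative and associative, and that $m(x,y,z)=x+(-y)+z$. Since $x+0=x$ and $m(x,x,0)=0$, we have an abelian group.

Let $R$ consist of the unary $r\in\Gamma$ with $r(0)=0$. The same comparison gives $r(x+y)=r(x)+r(y)$. It also gives $f(\vec x)=f(\vec0)+\sum_ir_i(x_i)$, where $r_i(x)=f(0,\dots,x,\dots,0)-f(\vec0)$. Closure under composition now yields condition 1.

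*Condition 2.* Suppose $a,b\in R$, with $\alpha\in\ker b\setminus\ker a$ and $\beta\in\ker a\setminus\ker b$. Consider the laws
$$V=U_1+U_2,\qquad Y_1=a(U_1+U_2-V),\qquad Y_2=b(V),$$
with $\mathcal O=\{Y_1,Y_2\}$ and worlds $(0,0),(\alpha,0),(0,\alpha),(\beta,-\beta)$. Both observables are $0$ in all four. The intervention $V=0$ separates the first world from the second and third. The intervention $U_1=0$ separates it from the fourth.

All four have the same record until a plan first touches $U_1$, $U_2$ or $V$. If that step touches $U_1$, the first and second worlds coincide from then on. If it touches $U_2$, the first and third do. If it touches $V$, the first and fourth give equal observations from then on, because $a(\beta)=0$. So the model is complementary, a contradiction. ∎

**Proof of Proposition 6.4.** Adapt Lemma A.1. Call a free variable *clear* if it has exactly one route to some observable. Maintain the invariant that every free exogenous variable that initially had a route still has one. Continue while such a variable remains. In step (a), set $U$ successively to every value it has in a world of $\mathcal T$. In step (b), use any fixed value.

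At step (a), the observable at the end of the unique route is an injective function of $U$. So comparing the new observations with the preceding one reveals the original value of $U$. Exogenous variables that never had a route affect no observation. Hence the completed plan is best.

If no step is available, the earliest clear variable $X$ is endogenous and lies on all routes from some free exogenous $U$ that has a route. Let $Z$ be its latest predecessor on such a route. Every route from $Z$ starts with $Z\to X$. So $Z$ is clear, a contradiction. ∎

### A.6 Proof of Theorem 6.5

**Upper bounds.** An *exhaustive* plan chooses variables one at a time until all $N$ are chosen. After each choice it tries all assignments to the variables chosen so far. Every plan can be simulated by an exhaustive one, because the domains of its accumulated assignments only grow.

For a sequence $s$ of distinct variables, write $u\equiv_su'$ if no assignment whose domain is an initial segment of $s$ separates $u$ and $u'$. The goal is then attainable exactly when
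$$\exists X_1\,\forall u_1\ \exists X_2\,\forall u_2\equiv_{X_1}u_1\ \cdots\ \exists X_N\,\forall u_N\equiv_{X_1\dots X_{N-1}}u_{N-1}\ \ \exists i\ \forall u\equiv_{X_1\dots X_N}u_N:\ u\models\varphi_i.$$
Here the $X_j$ are distinct and the worlds range over $\mathcal T$. This condition can be evaluated in polynomial space.

If a best plan exists, the goal is attainable exactly when each class of inseparable worlds satisfies some $\varphi_i$ throughout. Equivalently, for all $u,u_1,\dots,u_m\in\mathcal T$, there is an $i$ such that $u_i\models\varphi_i$ or some assignment separates $u$ from $u_i$. This is a $\Pi_2^p$ condition.

**Hardness.** Deciding the truth of $\exists x_1\forall y_1\cdots\exists x_s\forall y_s\,\psi$, for Boolean formulas $\psi$ and $s\ge2$, is PSPACE-complete (Stockmeyer and Meyer 1973). Fix a complementary $\Gamma$-model, a large prime $p\ge5$, and $\mathcal B,H$ from Lemma 4.6. These do not depend on the input.

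Use one box $(i,j)$ for each $1\le i\le j\le s$. Let $Q$ consist of the contents satisfying both of the following conditions.

- For some $z\in\{0,1\}$, each box $(i,j)$ holds a bit $r_{ij}$ on one side, called $x_{ij}$, and holds $2+z$ on the other.
- Either $x_{ij}\ne x_{ii}$ for some $i<j$, or $\psi(x_{11},y_1,\dots,x_{ss},y_s)$ is false, where $y_j=r_{1j}\oplus\dots\oplus r_{jj}$.

The goal is to learn $z$.

Suppose the quantified formula is true. For $j=1,\dots,s$, the agent chooses $x_j$ by a winning strategy applied to $y_1,\dots,y_{j-1}$. She then opens each box $(i,j)$ on side $x_i$. If she saw only bits throughout, the contents would violate the second condition. So she sees $2+z$ at some point.

Suppose it is false, and fix refuting functions $y_j=g_j(x_1,\dots,x_j)$. We may assume that she opens every box. Answer each opening with a bit, so that the side she chooses is $x_{ij}$. When she opens the last box with second index $j$, choose its bit so that $y_j=g_j(x_{1j},\dots,x_{jj})$. The second condition then holds, whether or not her choices are consistent. Both values of $z$ remain possible.

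Finally, let $n$ be the number of boxes and take the laws of $\mathcal B^n$, with any of its worlds as $\mathcal A$. Blocks have constant size and parities have formulas of polynomial size. So we can construct in polynomial time a formula $\xi$ defining the worlds of $\mathcal B^n$ in $H^{-1}(Q)$, and formulas $\zeta_0,\zeta_1$ expressing the value of $z$ there. By Lemma 4.6, $\mathsf{Ex}(\xi\to\zeta_0,\ \xi\to\zeta_1)$ holds exactly when the quantified formula is true. ∎
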